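\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\BU}{\mathbf{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Int}{\operatorname{Int}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Short Proof of Finite Time Controllability on Compact Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jouan proved that, on a compact manifold, every smooth controllable system is
controllable in uniformly bounded time. We give a short proof under the same
assumptions: no rank condition, an arbitrary control set, and any class of
locally essentially bounded inputs that contains the piecewise constant ones
and is closed under concatenation.

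The proof rests on the inverse function theorem, basic facts on differential
equations, and the Lindel\"of property of a set of curves. It uses neither the
orbit theorem nor any integrability theorem.

Two known consequences for compact manifolds, on piecewise constant inputs and
on sufficient conditions for exact time controllability, are then recovered in
a few lines.
\end{abstract}

\section{Introduction.}

This paper is about the time needed to steer a smooth control system
$$
(\Sigma) \qquad\qquad\qquad \dot{x}=f(x,u)
$$
between two points of a manifold $N$ (the assumptions are listed in Section
\ref{prelim}). Our purpose is to simplify the proof of the main theorem of
Jouan \cite[Theorem 1]{Jouan10}, which is Theorem \ref{main} of Section
\ref{finite} below:

\textit{For a controllable system on a compact manifold, a single time $T$
suffices to join any two points by a trajectory of duration at most $T$.}

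\vskip 0.2cm

We know of two earlier routes to this statement in full generality. One goes
through the theorems of Sussmann \cite{Sussmann76} and Grasse \cite{Grasse84}
on normal accessibility (see also \cite{GS90}). The other is Jouan's, which was
introduced as a simplification of the first and is the simplest we know. He
pushes the vector fields of the system forward by all its transition maps, and
shows that the resulting distribution has constant rank and is invariant under
the flows of its generators. He integrates it by Sussmann's theorem
\cite[Theorem 4.2]{Sussmann73}. The rank is then full, because an attainable
set lies in one leaf and a leaf of positive codimension cannot fill $N$. An
induction produces an open set reachable in bounded time, and the whole
argument is applied again to the time-reversed system.

\vskip 0.2cm

The proof given here has no distribution, no integrability theorem, no leaves
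and no time reversal. It needs no topology on the inputs either. We take one
submanifold $M$, of the largest dimension that can be swept out smoothly in
bounded time, and a point $p\in M$. Maximality makes the system tangent to every
image of $M$ by a transition map, and this has the following consequence:

\textit{All the trajectories from $p$ that are uniformly close to a given one
end on the same image of $M$.}

Since continuous curves form a separable metric space, countably many images of
$M$ cover $N$. Hence $M$ is open, and compactness finishes the proof.

\vskip 0.2cm

The ingredients are classical. Raising the dimension of a submanifold with a
non-tangent vector field is Krener's argument \cite{Krener74}. Boscain,
Cannarsa, Franceschi and Sigalotti \cite[Lemma 3]{BCFS23} combine it, for
another purpose, with transport by transition maps and with uniqueness of
solutions. The plan of showing that a lack of rank forces an attainable set to
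be of first category is that of \cite{Sussmann76} and \cite{Grasse84}; for these
two papers we rely on the account in \cite{Jouan10}. Formula (\ref{variation})
is the usual variation of constants \cite[Chapter 2]{AS04}. What we contribute
is the shortcut from maximality to a countable covering, by means of this
formula and of the Lindel\"of property of the set of trajectories.

\vskip 0.2cm

On a noncompact manifold the same argument bounds the time on each compact
subset (Theorem \ref{noncompact}). The last two sections are not needed for
Theorem \ref{main}. They recover, for compact $N$, the reduction to piecewise
constant inputs of \cite{GS90} (Section \ref{pc}) and Jouan's sufficient
conditions for exact time controllability (Section \ref{exact}).


\section{Preliminaries}\label{prelim}

The setting is that of \cite{Jouan10}. The state space $N$ is a smooth connected
manifold of dimension $n$ (Hausdorff, second countable, without boundary). The
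control set $\U$ is any nonempty subset of $\R^m$, and $f$ is smooth on the
product of $N$ with an open neighborhood of $\U$. A measurable input
$\omega:[0,+\infty[\,\to\U$ is \textit{locally essentially bounded} if, on each
bounded interval, it takes almost all its values in a compact subset of $\U$.

The admissible inputs form a set $\BU$ of such functions, subject to two
requirements. It contains the piecewise constant inputs, and it is closed under
concatenation: an admissible input stopped at any time and followed by another
one is admissible. When $\BU$ consists of the piecewise constant inputs only, no
regularity in $u$ is assumed, so that $\{f(.,u);\ u\in\U\}$ may be any family of
smooth vector fields. Section \ref{finite} treats both cases at once.

\vskip 0.2cm

We write $\phi(t,x,\omega)$ for the trajectory from $x$ with input $\omega$, and
$\phi^u_t$ for the flow of $f(.,u)$. The points reachable from $x$ in time
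exactly $t$, or at most $t$, form the sets $\A(x,t)$ and $\A(x,\leq t)$. The
system is \textit{controllable} if $\bigcup_{t\geq0}\A(x,t)=N$ for every $x$.

It is convenient to rescale time to $[0,1]$. For $T\geq0$ and $\omega\in\BU$,
the family
$$
\Phi_t=\phi(tT,.,\omega),\qquad t\in[0,1],
$$
is the flow of the time-dependent field $X_t=Tf(.,\omega(tT))$. We call
$\Phi=(\Phi_t)$ an \textit{admissible flow}. If $N$ is compact, each $\Phi_t$ is
a smooth diffeomorphism of $N$, and $\Phi_t$, $\Phi_t^{-1}$ and their space
derivatives are continuous in $(t,x)$.

\vskip 0.2cm

Two elementary facts on differential equations will be used. Submanifolds are
always embedded.

\vskip 0.1cm

\noindent\textit{Variation of constants.} Let $\eta$ be an integral curve of a
second field $Y_t$ of the same form as $X_t$, and let
$\xi(t)=\Phi_t^{-1}(\eta(t))$. Differentiating $\eta(t)=\Phi_t(\xi(t))$ gives,
for almost every $t$,
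\begin{equation}\label{variation}
\dot\xi=Z_t(\xi),\qquad\mbox{where}\quad
Z_t(z)=\big(d\Phi_t(z)\big)^{-1}\,(Y_t-X_t)\big(\Phi_t(z)\big).
\end{equation}
The field $Z_t$ is measurable in $t$, and it is locally bounded and locally
Lipschitz in $z$, uniformly for almost all $t$.

\vskip 0.1cm

\noindent\textit{Invariance.} Let $M$ be a closed submanifold of an open set
$B\subset N$, and let $Z_t$ be tangent to $M$ for all $t$. Then a solution
$\xi:[0,1]\to B$ of (\ref{variation}) that starts on $M$ stays on $M$. Indeed the
set $\{t;\ \xi(t)\in M\}$ is closed. It is also open, because the equation can be
solved locally within $M$ and its solutions in $N$ are unique.


\section{Finite time controllability}\label{finite}

\begin{theorem}[Jouan]\label{main}
Let $N$ be compact and let $(\Sigma)$ be controllable. There is a $T>0$ such that
$\A(x,\leq T)=N$ for every $x\in N$.
\end{theorem}

Call a $k$-dimensional submanifold $M$ a \textit{patch of $x$} if there are a
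nonempty open set $W\subset\R^k$, a time $\tau$ and a smooth map
$\Theta:W\times N\to N$ such that
\begin{enumerate}
\item[(a)] $\Theta(s,z)\in\A(z,\leq\tau)$ for all $(s,z)$;
\item[(b)] $s\mapsto\Theta(s,x)$ is an embedding with image $M$.
\end{enumerate}
For instance $\{x\}$ is a patch of $x$, with $k=0$ and $\Theta(0,z)=z$. The
theorem is a quick consequence of the next lemma.

\begin{lemma}\label{cover}
Let $N$ be compact and let $(\Sigma)$ be controllable. For every $x\in N$, the
$n$-dimensional patches of $x$ cover $N$.
\end{lemma}

\noindent\textit{Proof of Lemma \ref{cover}}

Let $M$ be a patch of $x$ of the largest possible dimension $k$, given by a map
$\Theta$. Fix a point $p\in M$, and an open set $B\supset M$ in which $M$ is
closed (a submanifold is locally closed).

\vskip 0.2cm

\noindent\textit{Step 1. For every admissible flow $\Phi$ and every $t\in[0,1]$,
the submanifold $\Phi_t(M)$ is a patch of $x$, and all the fields $f(.,u)$ are
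tangent to it.}

By concatenation, $\Phi_t\circ\Theta$ defines a patch. Suppose that $f(.,u)$ is
not tangent to this patch at $\Phi_t(\Theta(s_0,x))$, and set
$$
\Theta'(r,s,z)=\phi^u_r\circ\Phi_t\circ\Theta(s,z).
$$
The map $(r,s)\mapsto\Theta'(r,s,x)$ has rank $k+1$ at $(0,s_0)$, so it embeds a
neighborhood $]-\epsilon,\epsilon[\,\times W'$ of this point. The restriction of
$\Theta'$ to $]0,\epsilon[\,\times W'\times N$ then defines a patch of dimension
$k+1$, which is impossible.

\vskip 0.2cm

Let $\Gamma$ be the set of rescaled trajectories from $p$, that is, of curves
$t\mapsto\Phi_t(p)$ with $\Phi$ an admissible flow. Give it the topology of
uniform convergence. For each admissible flow $\Phi$ put
$$
\V(\Phi)=\{\eta\in\Gamma;\ \Phi_t^{-1}(\eta(t))\in B\ \mbox{ for all }t\in[0,1]\}.
$$
This set is open in $\Gamma$, since it consists of the curves whose graph lies in
a given open subset of $[0,1]\times N$. It contains $t\mapsto\Phi_t(p)$, so the
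sets $\V(\Phi)$ cover $\Gamma$.

\vskip 0.2cm

\noindent\textit{Step 2. Every curve $\eta\in\V(\Phi)$ ends on $\Phi_1(M)$.}

The curve $\xi(t)=\Phi_t^{-1}(\eta(t))$ starts at $p$, stays in $B$ and solves
(\ref{variation}). By Step 1 both $X_t$ and $Y_t$ are tangent to $\Phi_t(M)$, so
$Z_t$ is tangent to $M$. By invariance $\xi(1)\in M$, that is,
$\eta(1)\in\Phi_1(M)$.

\vskip 0.2cm

\noindent\textit{Step 3. Countably many of the patches $\Phi_1(M)$ cover $N$.}

As a subset of the separable metric space $\mathcal{C}([0,1],N)$, the set
$\Gamma$ has the Lindel\"of property. It is therefore covered by countably many
sets $\V(\Phi^j)$. By controllability every point of $N$ is the endpoint of a
curve of $\Gamma$, and Step 2 gives
$$
N=\bigcup_j\Phi^j_1(M).
$$
A countable union of submanifolds of dimension less than $n$ has measure zero.
Hence $k=n$.

\hfill $\Box$

\vskip 0.2cm

\noindent\textit{Proof of Theorem \ref{main}}

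Let $R_\tau=\{(x,y)\in N\times N;\ y\in\A(x,\leq\tau)\}$. Given $x$ and $y$, Lemma
\ref{cover} provides an $n$-dimensional patch of $x$ through $y$, say
$y=\Theta(s_0,x)$. The map
$$
(s,z)\longmapsto\big(z,\Theta(s,z)\big)
$$
takes its values in some $R_\tau$ by (a), and its differential at $(s_0,x)$ is
invertible by (b). Thus $(x,y)\in\Int R_\tau$. The open sets $\Int R_\tau$
increase with $\tau$ and cover the compact space $N\times N$, so one of them is
the whole space.

\hfill $\Box$

\vskip 0.2cm

\noindent{\bf Remark 1.} Suppose that the inputs are piecewise constant, that $f$
is smooth in $(x,u)$ and that $\U$ is $\sigma$-compact. Then each $\A(x,\leq t)$ is
$\sigma$-compact, and Baire's theorem alone gives one of them an interior point.
For an arbitrary family of flows, however, compactness and continuity are not
enough. Indeed the real span of $\Z^{\N}$ in $\R^{\N}$ misses the sequence
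$(\pi^j)_j$, so some nonzero linear form $\lambda$ on $\R^{\N}$ vanishes on
$\Z^{\N}$. On the compact metrizable group $\R^{\N}/\Z^{\N}$, the flows
$x\mapsto x+tv$ with $|\lambda(v)|\leq1$ steer any $x$ to any $y$. But this takes
a time at least $|\lambda(y-x)|$, which is unbounded. So the finite dimension of
$N$ has to be used, as it is in the choice of $M$.

\vskip 0.2cm

\noindent{\bf Remark 2.} Before the last sentence of the proof of Theorem
\ref{main}, compactness served only to make the flows globally defined. Without
it, we require $\Theta$ to be defined only on an open neighborhood of
$W\times\{x\}$. We consider the admissible flows $\Phi$ for which the open domain
$O$ of $\Phi_1$ contains $p$. All the $\Phi_t$ are defined on $O$, and wherever
$\Phi$ is used we replace $M$ and $B$ by $M\cap O$ and $B\cap O$. The arguments are
otherwise unchanged. They give the following statement, which contains Lemma 1
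and Theorem 2 of \cite{Jouan10}.

\begin{theorem}\label{noncompact}
Let $(\Sigma)$ be controllable, with $N$ compact or not. Then
$N\times N=\bigcup_{\tau>0}\Int R_\tau$. In particular every compact subset of
$N\times N$ lies in some $\Int R_\tau$.
\end{theorem}


\section{From $L^\infty$ inputs to piecewise constant inputs}\label{pc}

In Step 2 the input that drives $\eta$ need not be admissible: it only has to be
locally essentially bounded, with values in $\U$. This gives the compact case of a
theorem of Grasse and Sussmann \cite{GS90} (see also
\cite[Theorem 3]{Jouan10}), together with the bound on time.

\begin{theorem}\label{piecewise}
Let $N$ be compact and let $f$ be smooth in $(x,u)$. If $(\Sigma)$ is controllable
with locally essentially bounded inputs, then there is a $T>0$ such that any two
points can be joined in time at most $T$ with a piecewise constant input.
\end{theorem}

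\noindent\textit{Proof of Theorem \ref{piecewise}}

In the proof of Lemma \ref{cover}, define patches and admissible flows with
piecewise constant inputs, but let $\Gamma$ consist of the rescaled trajectories
from $p$ for all locally essentially bounded inputs. The only point to check is
that the sets $\V(\Phi)$ still cover $\Gamma$.

Let $\eta\in\Gamma$ come from $(T,\omega)$, where $\omega$ lies almost everywhere
on $[0,T]$ in a compact set $K\subset\U$. Let $\Phi$ come from $(T,\nu)$, where
$\nu$ is piecewise constant with values in $K$. Fix a Riemannian metric. By
Gronwall's lemma $\|(d\Phi_t)^{-1}\|$ is bounded independently of $\nu$, and $f$ is
Lipschitz in $u$ on $N\times K$. By (\ref{variation}), the curve
$\xi(t)=\Phi_t^{-1}(\eta(t))$ therefore has length at most
$$
C\int_0^T|\omega(t)-\nu(t)|\,dt,
$$
with $C$ independent of $\nu$. Among $K$-valued measurable functions, the piecewise
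constant ones are dense for the $L^1$ norm. So $\nu$ can be chosen to keep $\xi$ in
$B$, and then $\eta\in\V(\Phi)$.

The conclusion of Lemma \ref{cover} thus holds for piecewise constant inputs, and
the proof of Theorem \ref{main} applies.

\hfill $\Box$


\section{Exact time controllability}\label{exact}

\begin{theorem}\label{exactime}
Let $N$ be compact and let $(\Sigma)$ be controllable. Suppose that some point $x$
satisfies one of the conditions

(i) $\A(x,t)$ has nonempty interior for some $t>0$;

(ii) $f(x,u)=0$ for some $u\in\U$.

\noindent Then there is a $t_0$ such that $\A(y,t)=N$ for all $y\in N$ and all
$t\geq t_0$.
\end{theorem}

The zero-time ideal is the ideal generated by the differences $f(.,u)-f(.,v)$ in
the Lie algebra of the system. It is classical that (i) holds when this ideal has
rank $n$ at $x$ (see \cite[Chapter 3]{Jurdjevic97}). Theorem \ref{exactime} thus
contains the sufficient conditions of \cite[Theorems 4 and 5]{Jouan10}. We do not
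revisit the converse proved there for Lie-determined systems. Below, a standard
fact on additive semigroups replaces the covering argument of
\cite[Lemma 2]{Jouan10}, and the last paragraph follows Jouan.

\vskip 0.2cm

\noindent\textit{Proof of Theorem \ref{exactime}}

The set $E=\{t\geq0;\ x\in\A(x,t)\}$ is closed under addition. We claim that it
contains a half-line $[S,+\infty[$. This is clear under (ii). Under (i), steering
an interior point of $\A(x,t)$ back to $x$ shows that $x\in\Int\A(x,a)$ for some
$a>0$. Fix $u\in\U$. There is a $\delta>0$ such that $\phi^u_{-r}(x)\in\A(x,a)$ for
$0\leq r\leq\delta$, whence $[a,a+\delta]\subset E$. So $E$ contains the intervals
$[ja,ja+j\delta]$ for all integers $j\geq1$, and consecutive ones meet once
$j\geq a/\delta$. This proves the claim.

Take $T$ from Theorem \ref{main} and let $t\geq S+2T$. To go from $y$ to $z$ in time
$t$, choose trajectories from $y$ to $x$ and from $x$ to $z$, of durations
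$t_1,t_2\leq T$, and insert between them a loop at $x$ of duration
$t-t_1-t_2\in E$.

\hfill $\Box$


\begin{thebibliography}{Sussmann76}
\bibitem[AS04]{AS04} A.A.~Agrachev and Yu.L.~Sachkov \textit{Control Theory from
the Geometric Viewpoint}, Springer, 2004.
\bibitem[BCFS23]{BCFS23} U.~Boscain, D.~Cannarsa, V.~Franceschi and M.~Sigalotti
\textit{Local controllability does imply global controllability}, Comptes Rendus
Math\'ematique 361 (2023), 1813--1822. Numbering as in arXiv:2110.06631.
\bibitem[Grasse84]{Grasse84} K.A.~Grasse \textit{On accessibility and normal
accessibility: the openness of controllability in the fine $\mathcal{C}^0$
topology}, J. Differential Equations 53 (1984), 387--414.
\bibitem[GS90]{GS90} K.A.~Grasse and H.J.~Sussmann \textit{Global controllability
by nice controls}, in Nonlinear Controllability and Optimal Control, Dekker, New
York, 1990, 33--79.
\bibitem[Jouan10]{Jouan10} Ph.~Jouan \textit{Finite Time and Exact Time
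Controllability on Compact Manifolds}, arXiv:1004.5224, April 2010.
\bibitem[Jurdjevic97]{Jurdjevic97} V.~Jurdjevic \textit{Geometric Control Theory},
Cambridge University Press, 1997.
\bibitem[Krener74]{Krener74} A.J.~Krener \textit{A generalization of Chow's theorem
and the bang-bang theorem to nonlinear control problems}, SIAM J. Control 12
(1974), 43--52.
\bibitem[Sussmann73]{Sussmann73} H.J.~Sussmann \textit{Orbits of families of vector
fields and integrability of distributions}, Trans. Amer. Math. Soc. 180 (1973),
171--188.
\bibitem[Sussmann76]{Sussmann76} H.J.~Sussmann \textit{Some properties of vector
field systems that are not altered by small perturbations}, J. Differential
Equations 20 (1976), 292--315.
\end{thebibliography}
\end{document}
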